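# Limit laws of the $L_p$ distance for the kernel density estimator in length-biased data: the effect of the origin

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the limit laws of the $L_p$ distance on $[0,T]$, $1\le p<\infty$, between the kernel estimator of Jones (1991) for length-biased data and the smoothed true density. The density $f$ is $x^{a-1}$ times a continuous positive function, for any $a>0$. The kernel is a symmetric Lipschitz density with compact support, and the bandwidth need only satisfy $h_n\to0$ and $nh_n\to\infty$. The limit, along subsequences if necessary, is the sum of a normal term and an independent term due to the origin. The latter is a stable variable, a function of a normal or stable variable, or a Wiener or Poisson functional. This yields a necessary and sufficient condition for asymptotic normality. If $p>1$ and $a<2-1/p$, which includes the exponential distribution, no such bandwidth gives a normal limit. We prove corresponding results for the distance to $f$ itself, under smoothness and nondegeneracy conditions and, for some $(a,p)$, undersmoothing.

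**KEYWORDS** Central limit theorem; kernel density estimator; $L_p$ distance; length-biased data; stable law.

**MATHEMATICS SUBJECT CLASSIFICATION** 62G07; 62G20; 60F05

## 1. Introduction

Let $f$ be a density on $(0,\infty)$ with finite mean $\mu$, and let $Y_1,Y_2,\dots$ be independent observations from the length-biased density $g(t)=tf(t)/\mu$. Jones (1991) estimates $f$ by
$$f_n(x)=\frac{\mu_n}{nh}\sum_{i=1}^n\frac1{Y_i}K\Big(\frac{x-Y_i}h\Big),\qquad \mu_n^{-1}=\frac1n\sum_{i=1}^n\frac1{Y_i},$$
with kernel $K$ and bandwidth $h=h_n$. Write $f_{(n)}(x)=\int K(u)f(x-hu)\,du$. The stochastic error and the total error of $f_n$ are measured by
$$\hat I_n(p)=\int_0^T|f_n-f_{(n)}|^p\,dx,\qquad I_n(p)=\int_0^T|f_n-f|^p\,dx,\qquad 1\le p<\infty .$$

For direct samples, asymptotic normality of such distances was proved by Bickel and Rosenblatt (1973) and Hall (1984) for $p=2$, and by Csörgő and Horváth (1988a) for general $p$. By a theorem of Mason, the stochastic $L_1$ error is asymptotically normal for every density when $h\to0$ and $nh^2\to\infty$; see Giné et al. (2003).

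For length-biased samples, Fakoor and Zamini (2017) obtained central limit theorems for $\hat I_n(p)$ and, when $p>1$ and $nh^4\to0$, for $I_n(p)$. Zamini (2017) gave a bootstrap version. Both articles take $h$ of larger order than $n^{-1/2}$, and their assumptions force $f(x)=O(x^3)$ at zero. This rules out the exponential law and all gamma and Weibull laws with shape below 4. It also suppresses the distinctive feature of length bias: short lifetimes are seldom observed and receive very large weights when they are. Borrajo et al. (2017) study mean errors and bandwidth selection for the same estimator.

Our aim is to find the limit laws when $f(x)\sim cx^{a-1}$ at zero, for every $a>0$. Normality fails in the most familiar examples. If $f$ is exponential and $h=n^{-\alpha}$ with $0<\alpha<1/2$, then $\hat I_n(1)$ has a skew-normal limit. In the same setting $\hat I_n(2)$ does not even satisfy a law of large numbers, since $nh\hat I_n(2)/\log n$ has a shifted and scaled chi-square limit.

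Endpoint effects are known for other statistics. Csörgő and Horváth (1988b) found Gaussian and Poisson integrals as limits of weighted $L_p$ norms of the uniform empirical process. Kulikov and Lopuhaä (2005) found a transition at $p=5/2$ for the Grenander estimator. Our proofs use Poissonization, which was developed for these problems by Horváth (1991), Beirlant and Mason (1995) and Giné et al. (2003). We return to a fixed sample size by convexity and the classical reverse martingale property of sample means.

Section 2 contains the assumptions, the norming constants and the limit variables. Section 3 gives the limit theorem and the criterion for normality. The supporting lemmas are proved in the Appendix.

## 2. Preliminaries

Fix $0<T<\infty$ and $1\le p<\infty$. Let $F$ be the distribution function of $f$, $N$ a standard normal variable and $W$ a two-sided Wiener process. Put
$$a_0=2-\frac1p,\qquad a_1=3-\frac2{2p-1},\qquad k_p=\int K^p,\qquad \psi(x)=p|x|^{p-1}\operatorname{sgn}x,$$
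$$\beta(s)=\int_0^\infty K(s-t)t^{a-1}dt-s^{a-1},\qquad \gamma=\int_0^1\psi(\beta(s))K(s)\,ds .$$
For $p=1$ we have $a_0=a_1=2p-1=1$. For $p>1$ we have $1<a_0<\min(a_1,2p-1)$.

**Assumptions**

**K(1).** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

**F(1).** For some $a>0$ and $\tau>T$, the function $q(x)=x^{1-a}f(x)$ extends to a continuous, strictly positive function on $[0,\tau]$. We write $c=q(0)$.

**H(1).** $h\to0$ and $nh\to\infty$.

The following are imposed only in statements about $I_n(p)$.

**K(2).** If $p=1$ and $a<1$, then $\beta\ne0$ almost everywhere on $(0,1)$.

**F(2).** $p(1-a)<1$, and $f''$ exists on $(0,\tau)$ with $|f''(x)|\le Cx^{a-3}$. If $a=p=1$, then $f''$ is bounded there.

**H(2).** Either $p>1$ and $a<a_1$, or $nh^r\to0$ for some $r<5$.

The inequality $p(1-a)<1$ says that $I_n(p)$ is finite. Gamma and Weibull densities of shape $a$ satisfy F(1) and the rest of F(2). K(2) holds if $K$ is a polynomial on $[0,1]$, because $\beta$ is then analytic on $(0,1)$ and $\beta(0+)=-\infty$.

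**Rescaling.** Let $Q_n$ denote $h^{-1}(nh^2/\mu)^p$ times the distance under study. Put $t_i=Y_i/h$ and
$$\lambda=\lambda_n=cnh^{1+a}/\mu,\qquad \nu(t)=nh\,g(ht),\qquad A_j(s)=\sum_{i\le j}\frac{K(s-t_i)}{t_i},\qquad \bar A=EA_n .$$
Thus $\nu(t)=\lambda t^aq(ht)/c$ for $t\le\tau/h$, and $\lambda$ is the order of the expected number of observations in $[0,h]$. Let $\phi=\bar A$ for $\hat I_n(p)$, and $\phi(s)=\nu(s)/s$ for $I_n(p)$. With $S_n=1-\mu_n/\mu$, the substitution $x=hs$ gives
$$Q_n=\int_0^{T/h}|(1-S_n)A_n(s)-\phi(s)|^p\,ds. \tag{1}$$
Let $n^*$ be Poisson with mean $n$ and independent of the data. Then $\Pi=\{t_i:i\le n^*\}$ is a Poisson process with intensity $\nu$. We set
$$X=A_{n^*}-\phi,\qquad \Sigma_n=\int_0^1t^{-1}\{\Pi(dt)-\nu(t)\,dt\}.$$

**Norming constants.** Suppose that $\lambda\to\lambda_0\in[0,\infty]$. Put $L=\lambda^{-1/(1+a)}$ and $\Lambda=\lambda^{-1/a}$ if $\lambda_0=0$, and $L=\Lambda=1$ otherwise. By H(1), $hL\le h\Lambda\to0$. Define
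$$d_n=\begin{cases}\lambda^{1/(1+a)},&\lambda_0=0,\ \text{ or }\ \lambda_0=\infty\text{ and }a<1,\\ 1,&0<\lambda_0<\infty,\\ (\tfrac12\lambda\log\lambda)^{1/2},&\lambda_0=\infty,\ a=1,\\ \lambda^{1/2},&\lambda_0=\infty,\ a>1.\end{cases}$$
The scale of the origin is $D_n=\lambda^{p-1}d_n$ for $I_n(p)$ with $\lambda_0=\infty$, and $D_n=d_n^p$ in all other cases.

For the bulk of the interval, let $Z_*(u)=\int_{\mathbb R}K(u-t)\,dW(t)$ and
$$\sigma_p^2=\int_{-2}^2\operatorname{Cov}\big(|Z_*(0)|^p,|Z_*(u)|^p\big)\,du .$$
This is positive, since the Hermite expansion of $|x|^p$ has only even terms. The scale of the bulk is $B_n=(B_{n,1}^2+B_{n,2}^2)^{1/2}$, where
$$B_{n,1}^2=\begin{cases}\sigma_p^2h^{-1}(nh^3/\mu)^p\int_0^T(f(x)/x)^pdx,&a>a_0,\\ \sigma_p^2\lambda^p\log(1/(h\Lambda)),&a=a_0,\\0,&a<a_0,\end{cases}\qquad B_{n,2}^2=\begin{cases}k_p^2\lambda\log(\Lambda/L),&a=2p-1,\\0,&a\ne2p-1.\end{cases}$$
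Put $\omega_n=B_n+D_n$. The scale of $S_n$ is
$$\eta_n=c\Big(\frac{\mu}{cn}\Big)^{a/(1+a)}\ (a<1),\qquad \eta_n=\Big(\frac{c\mu\log n}{2n}\Big)^{1/2}\ (a=1),\qquad \eta_n=n^{-1/2}\ (a>1).$$
Every subsequence has a further subsequence along which
$$\lambda\to\lambda_0\in[0,\infty],\qquad \kappa_n:=\eta_n(nh/\mu)^{1/2}\to\kappa\in[0,\infty],\qquad B_n/\omega_n\to\rho\in[0,1]. \tag{2}$$

**Limit variables.** Let $\zeta$ be standard normal if $a=1$. If $a<1$, let $\zeta$ be the stable variable of index $1+a$ with
$$\log Ee^{iu\zeta}=\int_0^\infty(e^{iu/y}-1-iu/y)\,y^a\,dy .$$
For $a>1$, let $Z(s)=\int_0^\infty K(s-t)t^{a/2-1}dW(t)$.

The estimation of $\mu$ enters the limit through a function $H$. We put $H\equiv0$ if $p>1$ or $\kappa=0$. Otherwise
$$H(z)=\frac1\kappa\int_0^TE\Big\{\big|\sqrt{k_2f(x)/x}\,N-\kappa zf(x)\big|-\big|\sqrt{k_2f(x)/x}\,N\big|\Big\}dx, \tag{3}$$
read as $F(T)|z|$ when $\kappa=\infty$. In all cases $H$ is nonnegative and Lipschitz, and $H(0)=0$.

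The contribution $\xi$ of the origin is defined as follows. The limits are in probability as $M\to\infty$, and they exist by Lemma 4.

**(a)** If $\lambda_0=0$ and $a<2p-1$, then
$$\xi=\lim k_p\Big(\sum_{y_i\le M}y_i^{-p}-\int_1^My^{a-p}dy\Big),$$
where $\{y_i\}$ is a Poisson process on $(0,\infty)$ with intensity $y^a$. This is a stable variable of index $(1+a)/p<2$.

**(b)** If $0<\lambda_0<\infty$ and $a<a_0$, then
$$\xi=\lim\Big(\int_0^M|X_0|^p-\int_2^ME|X_0|^p\Big),\qquad X_0(s)=\sum_i\frac{K(s-y_i)}{y_i}-\lambda_0\phi_0(s),$$
where $\{y_i\}$ is Poisson with intensity $\lambda_0y^a$. Here $\phi_0(s)$ is $s^{a-1}+\beta(s)$ for $\hat I_n(p)$ and $s^{a-1}$ for $I_n(p)$.

**(c)** For $\hat I_n(p)$ with $\lambda_0=\infty$ and $a\le1$: $\ \xi=\tfrac12k_p|\zeta|^p+H(\zeta)$.

**(d)** For $\hat I_n(p)$ with $\lambda_0=\infty$ and $1<a<a_0$: $\ \xi=\lim\int_0^M(|Z|^p-E|Z|^p)$.

**(e)** For $I_n(p)$ with $\lambda_0=\infty$ and $a\le1$: $\ \xi=\gamma\zeta+H(\zeta)$.

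**(f)** For $I_n(p)$ with $\lambda_0=\infty$ and $1<a<a_1$: $\ \xi=\lim\int_0^M\psi(\beta)Z$.

**(g)** In all remaining cases, $\xi=0$.

## 3. Main results

We write $\Rightarrow$ for convergence in distribution, and $x_n\asymp y_n$ if the ratio is bounded away from $0$ and $\infty$. The elementary inequality
$$\big||x+y|^p-|x|^p\big|\le p|y|(|x|+|y|)^{p-1}, \tag{4}$$
which also holds for norms, is used throughout.

**Theorem 1.** *Let $1\le p<\infty$. Assume K(1), F(1) and H(1), and for $I_n(p)$ also K(2), F(2) and H(2). Along any sequence satisfying (2), there are constants $c_n$ such that*
$$\frac{Q_n-c_n}{B_n+D_n}\Rightarrow\rho N+(1-\rho)\xi,$$
*where $N$ and $\xi$ are independent. In case (g), $\rho=1$.*

*Proof.* The last assertion is part of Lemma 2. Let $M_n\to\infty$ so slowly that Lemmas 1–3 apply and that, by a diagonal argument, the conclusion of Lemma 4 persists with $M=M_n$. With $c_{n,M}$ from Lemma 4, put
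$$c_n=c_{n,M_n}+\int_{M_nL}^{T/h}E|X|^p. \tag{5}$$
By Lemma 5 and the second assertion of Lemma 3,
$$\frac{Q_n-c_n}{\omega_n}=\Big[\frac1{\omega_n}\Big(\int_0^{M_nL}|X|^p-c_{n,M_n}\Big)+H\Big(\frac{\Sigma_n}{d_n}\Big)\Big]+\frac1{\omega_n}\int_{M_nL+2}^{T/h}\big(|X|^p-E|X|^p\big)+o_P(1).$$
The bracket depends on the points of $\Pi$ below $M_nL+1$, and the next term on the points above, so the two are independent. The bracket converges in law to $(1-\rho)\xi$ by Lemma 4. Here we use that $\rho=0$ whenever $H\not\equiv0$ (Lemma 5). The next term converges in law to $\rho N$ by Lemma 3. □

Call a statistic *asymptotically normal* if some deterministic affine normalization of it converges in law to $N$. Put
$$\Delta_n=h^{p-1}n^{p(a-1)/(a+1)}.$$

**Theorem 2.** *Assume K(1), F(1) and H(1). For $I_n(p)$ assume also K(2), F(2), H(2) and, if $a<1$, that $\gamma\ne0$.*

*(i) Let $p>1$ and $a\ge2-1/p$. Each of $\hat I_n(p)$ and $I_n(p)$ is asymptotically normal if and only if*
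$$\Delta_n\to\infty\quad(a>2-1/p),\qquad\qquad \Delta_n\log(nh)\to\infty\quad(a=2-1/p).$$

*(ii) Let $p>1$ and $a<2-1/p$. Then $\hat I_n(p)$ is not asymptotically normal. The distance $I_n(p)$ is asymptotically normal if and only if $a\ge1$ and $nh^{1+a}\to\infty$.*

*(iii) $\hat I_n(1)$ is asymptotically normal if and only if $a>1$, or $a=1$ and $\liminf\log(1/h)/\log n\ge1/2$. The distance $I_n(1)$ is asymptotically normal if and only if $a\ge1$.*

*Proof.* We first show that $\xi$ is nondegenerate in cases (a)–(f), and that it is normal exactly in (f) and in (e) with $a=1$.

In (a), $\xi$ is stable of index below 2. In (c), it is nonnegative and unbounded.

In (b), $\xi=\int_0^2|X_0|^p+\xi'$, where $\xi'$ depends only on the points $y_i>1$. A point in $(0,\varepsilon)$ occurs with probability of order $\varepsilon^{1+a}$. It makes the $L_p(0,2)$ norm of $X_0$ at least $(k_p/2)^{1/p}\varepsilon^{-1}-C$. Hence the upper tail of $\xi$ is bounded below by a power.

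In (d), we have $p>1$. Write $Z=W(1)\varphi+Z'$ with $\varphi(s)=\int_0^1K(s-t)t^{a/2-1}dt$, so that $Z'$ is independent of $W(1)$. The function $\varphi$ is nonzero and vanishes for $s\ge2$. Therefore $\xi\ge2^{1-p}|W(1)|^p\int_0^2\varphi^p-\xi'$, where $\xi'$ depends only on $Z'$. Thus $\Pr(\xi>x)\ge\exp(-Cx^{2/p})$ for large $x$, which excludes a normal law.

Consider (e) with $a<1$. If $H\equiv0$, then $\xi$ is stable of index below 2. Otherwise (3) gives $\xi=\gamma\zeta+F(T)|\zeta|+O(1)$. This has infinite variance if $\gamma\ne-F(T)$. If $\gamma=-F(T)$, it is bounded below and unbounded above.

In (e) with $a=1$, H(2) gives $H\equiv0$, and $\beta(s)=-\int_s^\infty K$ gives $\gamma=-2^{-p}$. So $\xi$ is normal and nondegenerate.

In (f), $\xi$ is normal with variance
$$\int_0^\infty\Big(\int_0^\infty\psi(\beta(s))K(s-t)\,ds\Big)^2t^{a-2}dt .$$
This is positive by Jensen's inequality. Indeed, $\beta$ has a constant nonzero sign on $(1,\infty)$ if $a\ne2$, while $\beta\ge0$ and $\beta(0+)>0$ if $a=2$.

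All limits in Theorem 1 are therefore nondegenerate. Asymptotic normality holds exactly when the limit is normal along every subsequence satisfying (2). Necessity follows from the convergence of types theorem, and sufficiency from standardizing by the median and the interquartile range. By Cramér's decomposition theorem, the limit is normal exactly when $\rho=1$ or $\xi$ is normal.

(i) We have $\Delta_n\asymp\lambda^{p(a-1)/(a+1)}h^{-p(a-a_0)}$. If $\lambda_0>0$, the stated condition holds, and we are in case (f) or (g). If $\lambda_0=0$ and $a\ge2p-1$, then $\Delta_n\ge(nh)^{p-1}\to\infty$, and we are in case (g). In the remaining case (a), $B_n^2/D_n^2$ is of order $\Delta_n$ for $a>a_0$ and of order $\Delta_n\log(nh)$ for $a=a_0$.

(ii) Here $B_n=0$, so the claim follows from the description of $\xi$.

(iii) If $a>1$, we are in case (g). If $a<1$, then $B_n=0$ and $\xi$ is not normal. If $a=1$, the possible cases are (c), (e) and (g), and only (c) can give a nonnormal limit. In (c), $\rho=1$ means $\log\lambda=o(\log(1/h))$. Since $\lambda\asymp nh^2$, this gives the stated condition. □

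**Corollary 1.** *Let $f$ be an exponential density, assume K(1), and let $h=n^{-\alpha}$ with $0<\alpha<1/2$. Then, for suitable constants $c_n'$ and independent standard normal $N$ and $N'$,*
$$\sqrt{\frac n{\log n}}\,\big(\hat I_n(1)-c_n'\big)\Rightarrow\sigma_1\sqrt\alpha\,N+\tfrac12\sqrt{\tfrac12-\alpha}\;|N'|,$$
$$\frac{nh}{\log n}\,\hat I_n(2)\Rightarrow k_2\Big(\alpha+\frac{1-2\alpha}4N^2\Big).$$

*Proof.* Here $a=1$, $c\mu=1$, $\kappa=0$ and $d_n^2\sim(\frac12-\alpha)\lambda\log n$, and case (c) applies. For $p=1$ we have $Q_n=(n\lambda)^{1/2}\hat I_n(1)$ and $B_n^2=\sigma_1^2\alpha\lambda\log n$. For $p=2$ we have $Q_n=nh\lambda\hat I_n(2)$ and $B_n=0$. Also $c_{n,M}=0$, and $EX(s)^2\sim k_2\nu(s)/s^2$ uniformly on $[M_n,T/h]$. Hence (5) gives $c_n\sim k_2\alpha\lambda\log n$. □

**Remark.** Two cases for $I_n(p)$ are not settled here. One is that of bandwidths violating H(2), such as $h\asymp n^{-1/5}$ with $p=1$ or $a\ge a_1$. The other is case (e) with $\gamma=0$ and $H\equiv0$, where Theorem 1 gives a degenerate limit. Unlike Fakoor and Zamini (2017), we do not treat weight functions or signed kernels.

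## Appendix

The hypotheses of Theorem 1 are in force throughout, and $C$ does not depend on $n$ or $s$. Put
$$b=\bar A-\phi,\qquad V=A_{n^*}-\bar A,\qquad U_j=A_j-(j/n)\bar A .$$
Then $X=V+b$, and $b=0$ for $\hat I_n(p)$. The definitions give $d_n^p\le CD_n$ and $1/L\le Cd_n$, and also $\lambda^{1/2}\le Cd_n$ when $\lambda_0>0$.

Let $\mathcal J=(2L,T/h]$ and
$$m(s)=\lambda s^a,\quad w=\frac{m^{1/2}}s,\quad P=\frac{\max(m^p,m)}{s^{2p}},\quad v=P^{1/(2p)}\ge w,\quad R=v(v+|b|)^{p-1}.$$
Let $U$ be $V$ or $U_j$ with $j\le2n$. Rosenthal's inequality gives
$$E|U(s)|^r\le C_rs^{-r}(m^{r/2}+m),\qquad s\in\mathcal J,\ r\ge2. \tag{A.1}$$
In particular, $EU^2\le Cw^2$ and $E|U|^{2p}\le CP$. If $\Gamma(s)$ depends only on $\Pi\cap[s-1,s+1]$, then its values at distance more than 2 are independent. For any interval $J$ this gives
$$\operatorname{Var}\int_J\Gamma(s)\,ds\le4\int_J\operatorname{Var}\Gamma(s)\,ds. \tag{A.2}$$

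In Lemmas 1–3, $M_n\to\infty$ sufficiently slowly, and $\mathcal B=(M_nL,T/h]$. We divide $\mathcal B$ into three parts:

- $\mathcal B_1=(M_n\Lambda,T/h]$ if $a\ge a_0$, and $\mathcal B_1=\emptyset$ otherwise;
- $\mathcal B_2=(M_nL,\Lambda/M_n]$ if $a=2p-1$ and $\lambda_0=0$, and $\mathcal B_2=\emptyset$ otherwise;
- $\mathcal B_0=\mathcal B\setminus(\mathcal B_1\cup\mathcal B_2)$.

Note that $m\to\infty$ uniformly on $\mathcal B_1$ and $m\to0$ uniformly on $\mathcal B_2$.

**Lemma 1.** *We have*
$$\sup_{\mathcal J}sP(s)+\int_{\mathcal J}P=O(B_n^2+d_n^{2p}),\qquad\int_{\mathcal B_0}P=o(\omega_n^2),$$
$$\sigma_p^2\int_{\mathcal B_1}\frac{\nu(s)^p}{s^{2p}}ds+k_p^2\int_{\mathcal B_2}\frac{\nu(s)}{s^{2p}}ds=(1+o(1))B_n^2 .$$
*In case (g), $d_n^p=o(B_n)$.*

*Proof.* The function $sP(s)$ is of order $\lambda s^{a+1-2p}$ on $[L,\Lambda]$, a piece that is present only if $\lambda_0=0$. It is of order $\lambda^ps^{p(a-a_0)}$ on $[\Lambda,T/h]$. Its value at $L$ is $O(d_n^{2p})$, and for $a>a_0$ its value at $T/h$ is of order $B_{n,1}^2$. If the second exponent is negative, so is the first. If the first is positive, so is the second. Hence, for some $\epsilon>0$, each piece is of one of three kinds.

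- If its exponent is negative, then $sP(s)\le Cd_n^{2p}(L/s)^\epsilon$ on it. It contributes $O(d_n^{2p})$ to $\int_{\mathcal J}P$ and $o(d_n^{2p})$ to $\int_{\mathcal B}P$.
- If its exponent is positive, then $sP(s)\le CB_{n,1}^2(hs)^\epsilon$ on it. It contributes $O(B_{n,1}^2)$, of which only $o(B_{n,1}^2)$ comes from $s\le M_n\Lambda$.
- If its exponent is zero, the integral of $P$ over it is of order $B_{n,2}^2$ (first piece) or $B_{n,1}^2$ (second piece). Its logarithmic length tends to infinity, so moving its ends by a factor $M_n$ has a negligible relative effect.

This proves the first display. The second follows on inserting $\nu(s)=\lambda s^aq(hs)/c$ and using the continuity of $q$.

In case (g), $LP(L)\asymp d_n^{2p}$, and no piece that is present has a negative exponent. So $\int_{\mathcal J}P\ge C^{-1}d_n^{2p}\log(1/(hL))$, and the first display gives $d_n^p=o(B_n)$. □

Put $\theta=|b|/v$. Let $\chi(\theta)=\theta^2$ for $\theta\le1$ and $\chi(\theta)=\theta^{2p-2}$ for $\theta>1$.

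**Lemma 2.** *We have $\int_{\mathcal J}R^2=O(\omega_n^2)$ and $\int_{\mathcal B}P\chi(\theta)=o(\omega_n^2)$. In case (g), $D_n=o(B_n)$. For $I_n(p)$ with $nh^5$ bounded away from zero, $\int_{\mathcal B}R^2=o(\omega_n^2)$.*

*Proof.* We have $R^2\le CP(1+\chi(\theta))$, so by Lemma 1 only $I_n(p)$ needs attention. Taylor's formula, F(2) and the symmetry of $K$ give, on $\mathcal J$,
$$|b(s)|\le C\lambda s^{a-3},\qquad\theta\le C\bar\theta,\quad\text{where }\ \bar\theta(s)=\lambda^{1/2}s^{a/2-2},\quad\bar\theta(T/h)\asymp(nh^5)^{1/2}. \tag{A.3}$$

*Case $\lambda_0<\infty$.* Here $\bar\theta$ is bounded on $\mathcal J$ and tends to zero uniformly on $\mathcal B$. This is immediate for $a<4$, and for $a\ge4$ it follows from monotonicity and H(2). Lemma 1 gives the claims.

*Case $\lambda_0=\infty$, $p=1$.* Now $\chi\le1$ and $D_n=d_n$, so only the second claim remains. If $a<1$, then $\mathcal B=\mathcal B_0$. If $a=1$, boundedness of $f''$ gives $|b|\le C\lambda h^2$, so that $\theta\le C(nh^5)^{1/2}\to0$. If $a>1$, then $\theta\to0$ uniformly on $[\delta/h,T/h]$ for each $\delta>0$, while $\int_2^{\delta/h}P\le C\delta^{a-1}B_n^2$.

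*Case $\lambda_0=\infty$, $p>1$.* For each $\varepsilon>0$ we have $\chi(\theta)\le\varepsilon+C_\varepsilon\bar\theta^{2p-2}$, and
$$P\bar\theta^{2p-2}\asymp\lambda^{2p-1}s^{(2p-1)(a-a_1)-1}. \tag{A.4}$$
If $a<a_1$, the integral of (A.4) is $O(D_n^2)$ over $\mathcal J$ and $o(D_n^2)$ over $\mathcal B$. If $a\ge a_1$, its integral over $\mathcal J$ is at least $C^{-1}\lambda^{2p-1}=C^{-1}D_n^2$. It is at most $CB_n^2(nh^5)^{p-1}\log(1/h)$, which is $o(B_n^2)$ by H(2). This proves the first three claims.

Finally, suppose that $nh^5$ is bounded away from zero. Then H(2) forces $p>1$ and $a<a_1<3$, so $\lambda_0=\infty$ and $\bar\theta$ is bounded away from zero on $\mathcal J$. Hence $R^2\le CP\bar\theta^{2p-2}$, and (A.4) gives the last claim. □

**Lemma 3.** *We have $\omega_n^{-1}\int_{\mathcal B}(|X|^p-E|X|^p)\Rightarrow\rho N$. The interval $(M_nL,M_nL+2]$ contributes $o_P(1)$ to the left side.*

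*Proof.* We claim that $\operatorname{Var}(|V+b|^p-|V|^p)\le CP\chi(\theta)$. For $\theta\le1$, apply (4) with $y=b$, and then (A.1). For $\theta>1$, use $\operatorname{Var}|V|^p\le CP$ and
$$\operatorname{Var}|V+b|^p\le E(|V+b|^p-|b|^p)^2\le CR^2\le CP\theta^{2p-2}.$$
By (A.2) and Lemma 2, we may therefore replace $X$ by $V$ in both assertions. Lemma 1 gives
$$\sup_{\mathcal B}\big(P(s)+s^{-2p}\big)=o(\omega_n^2). \tag{A.5}$$
Together with (A.2), this proves the second assertion.

Let $\Gamma_n(s,u)=\operatorname{Cov}(|V(s)|^p,|V(s+u)|^p)$. It vanishes for $|u|>2$, and $|\Gamma_n(s,u)|\le CP(s)$. By F(1), $\nu(s+y)/\nu(s)\to1$ uniformly for $s\in\mathcal B$ and $|y|\le3$.

Along any sequence of points $s\in\mathcal B_1$ we have $\nu(s)\to\infty$. Characteristic functions then give
$$s\,\nu(s)^{-1/2}\big(V(s),V(s+u)\big)\Rightarrow\big(Z_*(0),Z_*(u)\big),$$
and all moments are bounded by (A.1). Thus $\int\Gamma_n(s,u)\,du\sim\sigma_p^2\nu(s)^ps^{-2p}$ uniformly on $\mathcal B_1$.

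For $s\in\mathcal B_2$, let $n_s$ be the number of points of $\Pi$ in $[s-3,s+3]$. Its mean is of order $m\to0$, and $s|V(s+u)|\le C(n_s+m)$ for $|u|\le2$. Hence $s^pE|V(s+u)|^p=O(m)$. The event $n_s\ne1$ contributes $O(m^2)$ to $s^{2p}E|V(s)V(s+u)|^p$, and the event $n_s=1$ contributes
$$\nu(s)\Big\{\int K^p(y)K^p(y+u)\,dy+o(1)\Big\}.$$
Thus $\int\Gamma_n(s,u)\,du\sim k_p^2\nu(s)s^{-2p}$ uniformly on $\mathcal B_2$.

The set $\mathcal B_0$ is negligible by Lemma 1, and the points within distance 2 of the ends of $\mathcal B$ are negligible by (A.5). Lemma 1 now yields
$$\operatorname{Var}\int_{\mathcal B}|V|^p=B_n^2+o(\omega_n^2).$$
This proves the lemma if $\rho=0$.

If $\rho>0$, cut $\mathcal B$ at the integers, and let $\Gamma^{(j)}$ be the centered integrals of $|V|^p$ over the pieces. They are 2-dependent. By (A.1) and (A.5),
$$\sum_jE|\Gamma^{(j)}|^2=O(\omega_n^2),\qquad\sum_jE|\Gamma^{(j)}|^4\le C\int_{\mathcal B}P\,(P+s^{-2p})=o(\omega_n^4).$$
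Hence $\sum_jE|\Gamma^{(j)}|^3=o(\omega_n^3)$. For a centered 2-dependent sum of variance one, the Kolmogorov distance to $N$ is at most a constant times the sum of the third absolute moments (Chen and Shao, 2004, Theorem 2.6). The result follows. □

**Lemma 4.** *Fix $M\ge2$. The $L_p(0,ML)$ norm of $X$ is $O_P(\lambda)$ for $I_n(p)$ with $\lambda_0=\infty$, and $O_P(d_n)$ otherwise. There are constants $c_{n,M}$ such that*
$$D_n^{-1}\Big(\int_0^{ML}|X|^p-c_{n,M}\Big) \tag{A.6}$$
*is bounded in probability. In cases (a), (b), (d) and (f), it converges in law to the expression under the limit sign in the definition of $\xi$, and that limit exists. In cases (c) and (e), it converges in law to $\xi-H(\zeta)$, jointly with $\Sigma_n/d_n\Rightarrow\zeta$.*

*Proof.* *Case $\lambda_0=0$.* On $(0,M+1]$, the points $t_i/L$, $i\le n^*$, converge in total variation to a Poisson process with intensity $y^a$. So, with probability tending to one, the corresponding $t_i$ are at distance more than 2 from each other, from $0$ and from $ML$. On the intervals $[t_i-1,t_i+1]$ we have $L\phi=O_P(\lambda L^a)=o_P(1)$, and elsewhere $X=-\phi$. Since $d_n=1/L$,
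$$d_n^{-p}\int_0^{ML}(|X|^p-\phi^p)=k_p\sum_{t\in\Pi,\ t\le ML}(L/t)^p+o_P(1).$$
Take $c_{n,M}=\int_0^{ML}\phi^p+k_pd_n^p\int_1^My^{a-p}dy$. Summing the $L_p$ norms of $\phi$ over unit intervals bounds its $L_p(0,ML)$ norm by $C_M\lambda L^a=C_Md_n$. This gives the bound on the norm of $X$.

*Case $0<\lambda_0<\infty$.* On $(0,M+1]$, $\Pi$ converges in total variation to a Poisson process with intensity $\lambda_0y^a$. Also $\phi\to\lambda_0\phi_0$ in $L_p(0,M)$. Hence $X\Rightarrow X_0$ in $L_p(0,M)$. Take $c_{n,M}=\int_2^ME|X_0|^p$.

*Case $\lambda_0=\infty$.* First let $a>1$. Since $t^{a-2}$ is integrable at zero, dominated convergence in the characteristic function shows that the finite-dimensional distributions of $V/d_n$ converge to those of $Z$. By K(1), $E(V(s)-V(s'))^2\le C_M\lambda|s-s'|^2$ on $[0,M]$. Therefore $V/d_n\Rightarrow Z$ in $C[0,M]$.

Now let $a\le1$. Then
$$\log Ee^{iu\Sigma_n/d_n}=\lambda d_n^{-1-a}\int_0^{d_n}(e^{iu/y}-1-iu/y)\,y^a(1+o(1))\,dy,$$
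with $o(1)$ uniform in $y$. The prefactor equals 1 if $a<1$ and is asymptotic to $1/\log d_n$ if $a=1$. In both cases $\Sigma_n/d_n\Rightarrow\zeta$. Moreover,
$$V(s)-K(s)\Sigma_n=\int_0^{M+1}\frac{K(s-t)-K(s)1\{t\le1\}}t\,\{\Pi(dt)-\nu(t)\,dt\},\qquad 0<s\le M .$$
The integrand is bounded by K(1), so this difference has $L_p(0,M)$ norm $O_P(\lambda^{1/2})=o_P(d_n)$. Thus $V/d_n\Rightarrow\zeta K$ in $L_p(0,M)$, jointly with $\Sigma_n/d_n$.

For $\hat I_n(p)$ the claims follow, with $c_{n,M}=0$ if $a\le1$ and $c_{n,M}=d_n^p\int_0^ME|Z|^p$ if $a>1$.

For $I_n(p)$, take $c_{n,M}=\int_0^M|b|^p$ and put $\varepsilon_n=d_n/\lambda\to0$. Then (A.6) equals
$$\varepsilon_n^{-1}\int_0^M\big(|b/\lambda+\varepsilon_nV/d_n|^p-|b/\lambda|^p\big),$$
and $b/\lambda\to\beta$ pointwise and in $L_p(0,M)$. By (4), this expression is bounded in probability. For $p>1$, the functional $\int|x|^p$ is continuously Fréchet differentiable on $L_p$, so the expression equals $\int_0^M\psi(\beta)V/d_n+o_P(1)$. For $p=1$ and $a\le1$, replace $V$ by $K\Sigma_n$ and use dominated convergence to obtain $\gamma\Sigma_n/d_n+o_P(1)$. This requires $\beta\ne0$ almost everywhere on $\{s>0:K(s)>0\}$. That holds by K(2) if $a<1$, and because $\beta(s)=-\int_s^\infty K$ if $a=1$.

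It remains to let $M\to\infty$. The increments in $M$ beyond $M=2$ are centered. By (A.1), (A.2) and their analogues for the limit processes, the variance of an increment beyond $M$ is at most $C\int_M^\infty s^{-1-\epsilon}ds$. Here $\epsilon=2p-1-a$ in (a), $\epsilon=p(a_0-a)$ in (b) and (d), and $\epsilon=(2p-1)(a_1-a)$ in (f). In each case $\epsilon>0$, so the limit exists. □

**Lemma 5.** *If $H\not\equiv0$, then $a\le1$, $\lambda_0=\infty$ and $\rho=0$. In all cases,*
$$Q_n=\int_0^{T/h}|X|^p+\omega_nH(\Sigma_n/d_n)+o_P(\omega_n).$$

*Proof.* **Step 1: the variable $S_n$.** The quantity $\eta_nnh/\mu$ equals $\lambda^{1/(1+a)}$ if $a<1$ and $(\frac12\lambda\log n)^{1/2}$ if $a=1$. For $a=1$ we also have $\log n=\log\lambda+2\log(1/h)+O(1)$. Comparison with the definitions of $d_n$ and $B_n$ gives
$$\eta_nnh\le Cd_n\sqrt{\log(1/h)}\quad(a\le1),\qquad\eta_nnh\le C\omega_n\quad(p=1). \tag{A.7}$$

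Next, $\kappa_n^2$ equals $ch^a\lambda^{(1-a)/(1+a)}$, $\frac12ch\log n$ or $h/\mu$, according as $a<1$, $a=1$ or $a>1$. Suppose that $H\not\equiv0$, so that $p=1$ and $\kappa>0$. Then $a\le1$ and $\lambda_0=\infty$, and if $a=1$ then $\log(1/h)=o(\log n)$. Consequently $\rho=0$ and
$$\eta_nnh/\mu\sim d_n\sim\omega_n. \tag{A.8}$$

We have $E(\mu/Y_1)=1$, and $\Pr(1/Y_1>y)$ is asymptotic to a constant times $y^{-1-a}$. The classical limit theorems for sums (Feller, 1971, Section XVII.5) give $\mu/\mu_n-1=O_P(\eta_n)$. Hence $S_n=O_P(\eta_n)$ and
$$\frac{nh}\mu S_n=(1+o_P(1))\sum_{i\le n}\big(t_i^{-1}-Et_i^{-1}\big).$$
When $H\not\equiv0$, split $t_i^{-1}$ according as $t_i>1$ or $t_i\le1$. The first centered sum has variance at most $\int_1^\infty t^{-2}\nu(t)\,dt$. This is $O(\lambda)$ if $a<1$ and $O(\lambda\log(1/h))$ if $a=1$, hence $o(d_n^2)$. The second differs from $\Sigma_n$ by a variable with absolute mean at most $C\lambda E|n^*-n|/n=o(d_n)$. So, in all cases,
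$$H(S_n/\eta_n)=H(\Sigma_n/d_n)+o_P(1). \tag{A.9}$$

**Step 2: the interval $(0,2L]$.** The $L_p(0,2L)$ norm of $K(\cdot-t_1)/t_1$ has mean at most $C\lambda L^a/n$. Since $n^{-1/2}\le C\eta_n$, the norm of $(1-S_n)A_n-A_{n^*}$ on this interval is $O_P(\eta_n\lambda L^a)$.

We claim that $\eta_n\lambda L^a=o(d_n)$. If $\lambda_0<\infty$, this holds because $\lambda L^a\asymp d_n$. If $\lambda_0=\infty$ and $a\le1$, use $\lambda\asymp nh\cdot h^a$ and (A.7). If $\lambda_0=\infty$ and $a>1$, use $\lambda/n\to0$. By (4) and Lemma 4, the part of (1) over $(0,2L]$ is therefore $\int_0^{2L}|X|^p+o_P(D_n)$.

Write $\Psi(x)=\int_{\mathcal J}|x(s)|^pds$. The rest of (1) is $\Psi(b+U_n-S_nA_n)$, and we must compare it with $\Psi(b+V)$.

**Step 3: the sample size.** We show that
$$\Psi(b+U_n)-\Psi(b+U_{n^*})=o_P(\omega_n). \tag{A.10}$$
By conditioning on $n^*$, it suffices to bound $\Psi(b+U_l)-\Psi(b+U_j)$ uniformly over deterministic $j\le l$ within $C\sqrt n$ of $n$. By convexity this difference is $T_1+T_2$, where
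$$T_1=\int_{\mathcal J}\psi(b+U_j)(U_l-U_j),\qquad T_2\ge0 .$$
Given $t_1,\dots,t_j$, the term $T_1$ is a sum of $l-j$ independent centered variables. The Cauchy–Schwarz inequality on the support of $K(\cdot-t_l)$ and Lemma 2 give
$$ET_1^2\le2(l-j)\int_{\mathcal J}E\psi(b+U_j)^2\;E\frac{K^2(s-t_1)}{t_1^2}\,ds\le Cn^{-1/2}\int_{\mathcal J}R^2=o(\omega_n^2).$$
Also, $U_l$ is the conditional mean of $(l/j)U_j$ given the unordered sample $\{t_1,\dots,t_l\}$. Since $ET_1=0$, Jensen's inequality and (4) give
$$ET_2\le E\Psi\big(b+\tfrac ljU_j\big)-E\Psi(b+U_j)\le Cn^{-1/2}\int_{\mathcal J}R\le C(nh)^{-1/2}\omega_n .$$
This proves (A.10).

**Step 4: a multiplicative perturbation.** Let $(U,A)$ be either $(U_n,A_n)$ or $(V,\bar A)$. We show that, for each fixed $z$,
$$\omega_n^{-1}\{\Psi(b+U-z\eta_nA)-\Psi(b+U)\}\to H(z)\quad\text{in probability}. \tag{A.11}$$
Passing to a subsequence, we may assume that $nh^5$ converges in $[0,\infty]$.

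We have $|A|\le\bar A+|U|$. By (4), (A.1) and the Cauchy–Schwarz inequality, the difference of the two integrands in (A.11) has absolute mean at most $C\Theta(s)$, where
$$\Theta=\eta_n(\bar A+w)(v+|b|+\eta_n\bar A)^{p-1}.$$
On $\mathcal J$ we have $\bar A\asymp nh(hs)^a/s$ and $w\asymp(nh)^{1/2}(hs)^{a/2}/s$. Hence
$$\bar A+w\le C(nh)^{1/2}w\le Cnh\,(hs)^{a/2}/s. \tag{A.12}$$

Suppose first that $a\le1<p$. Fix $0<\epsilon<\min\{a/2,(p-1)/(2p)\}$. By (A.7) and (A.12), $\eta_n(\bar A+w)\le o(d_n)s^{\epsilon-1}$. Also $v\le Cd_ns^{-1/(2p)}$ by Lemma 1, and $|b|\le C\lambda s^{-2}$ by (A.3), with $b=0$ for $\hat I_n(p)$. Therefore
$$\Theta\le o(D_n)\,s^{\epsilon-1-(p-1)/(2p)}.$$
This integrates to $o(D_n)$, and (A.11) follows.

Suppose now that $p=1$ or $a>1$. If $p=1$, then (A.7) and (A.12) give $\int_{2L}^{\delta/h}\Theta\le C\delta^{a/2}\omega_n$. If $a>1$, then (A.12) gives $\Theta\le Ch^{1/2}R$, so $\int_{2L}^{\delta/h}\Theta\le C\delta^{1/2}\omega_n$ by Lemma 2. It thus suffices to treat $(\delta/h,T/h]$ and then let $\delta\to0$.

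For $I_n(p)$ with $\lim nh^5>0$, H(2) gives $p>1$, and hence $a>1$. The bound $\Theta\le Ch^{1/2}R$ and the last claim of Lemma 2 show that this interval is negligible.

In the other cases, put $\varsigma_n=(nh^3/\mu)^{1/2}$ and, for $\delta\le x\le T$,
$$u_n(x)=\frac{(b+U)(x/h)}{\varsigma_n},\qquad \tilde f_n(x)=\frac{\mu A(x/h)}{nh^2}.$$
By (A.3), $b(x/h)/\varsigma_n\to0$ uniformly. Since $nh\to\infty$, Lyapunov's theorem gives $u_n(x)\Rightarrow\sqrt{k_2f(x)/x}\,N$, with independent limits at distinct points. Also $\tilde f_n(x)\to f(x)$ in probability. By (A.1), the moments of $u_n(x)$ and $\tilde f_n(x)$ are bounded uniformly in $n$ and $x$.

The contribution of $(\delta/h,T/h]$ to the difference in braces in (A.11) is
$$h^{-1}\varsigma_n^p\kappa_n\int_\delta^T\frac{|u_n-z\kappa_n\tilde f_n|^p-|u_n|^p}{\kappa_n}\,dx. \tag{A.13}$$
Here $\kappa_n\to0$ if $p>1$, so by (4) the integrand has bounded moments of all orders. It converges in law, with independent limits at distinct points. Computing the first two moments shows that the integral converges in probability to the integral of the limiting means.

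If $\kappa=0$, the limiting mean is $-zf(x)E\psi(\sqrt{k_2f(x)/x}\,N)=0$. If $\kappa>0$, then $p=1$, and the limit is the part of $H(z)$ coming from $[\delta,T]$. The prefactor in (A.13) is of order $B_{n,1}$ if $a>1$, and it equals $\eta_nnh/\mu$ if $p=1$. By (A.7) and (A.8), it is $O(\omega_n)$, and it is asymptotic to $\omega_n$ if $\kappa>0$. Letting $\delta\to0$ proves (A.11).

**Step 5: conclusion.** The left side of (A.11) is convex in $z$. Convex random functions that converge pointwise in probability to a deterministic function converge in probability uniformly on compact sets (Pollard, 1991). We may therefore substitute for $z$ any random sequence that is bounded in probability.

Taking $(U,A)=(U_n,A_n)$ and $z=S_n/\eta_n$ gives
$$\Psi(b+U_n-S_nA_n)=\Psi(b+U_n)+\omega_nH(S_n/\eta_n)+o_P(\omega_n).$$
Next take $(U,A)=(V,\bar A)$ and $z=(n^*-n)/(n\eta_n)$, so that $V-z\eta_n\bar A=U_{n^*}$. This $z$ is $O_P(1)$, and it is $o_P(1)$ whenever $H\not\equiv0$. Hence
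$$\Psi(b+U_{n^*})=\Psi(b+V)+o_P(\omega_n).$$
These two relations, together with (A.9), (A.10) and Step 2, prove the lemma. □
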